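# Linear convergence of the Sequential Projected Newton method, with an average iteration count that does not depend on the regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sequential Projected Newton method of Cornelis and Vanroose minimizes a convex regularizer under a nonlinear discrepancy constraint. Their convergence theorem gives a subsequence tending to a KKT pair, under assumptions on the generated multipliers and step-lengths. We show that, under the same assumptions and for almost all data, the whole primal-dual sequence converges linearly. The regularizer can be any proper closed convex function. We also give a line-search for which the assumptions on multipliers and step-lengths can be dropped. Our main result is that this variant reaches tolerance $\tau$ in at most $C\log(2/\tau)$ iterations on average over the data, where $C$ depends on neither the starting point nor the regularizer. No constraint qualification, second order condition or Łojasiewicz inequality is assumed, and the logarithmic order is optimal. The bound extends to a class of underdetermined problems, with a constant that does not depend on the number of unknowns.

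## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\Psi(x)\quad\text{subject to}\quad c(x):=\tfrac12\|s(x)-b\|^2-\tfrac12\sigma^2\le0. \tag{1}$$
The forward model $s:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable with Jacobian $J(x)$, the vector $b$ contains the data, and $\sigma>0$ is a fixed estimate of the noise-level. By a *regularizer* we mean any proper, lower semicontinuous, convex function $\Psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. This includes unsmoothed total variation and convex side constraints. We call $(x,\lambda)$ a *KKT pair* if
$$-\lambda\nabla c(x)\in\partial\Psi(x),\qquad c(x)=0,\qquad\lambda>0. \tag{2}$$
We call $b$ *admissible* if no unconstrained minimizer of $\Psi$ satisfies $c\le0$. This is the case of interest in [1], since otherwise minimizing $\Psi$ already gives the optimal value of (1).

The Sequential Projected Newton (SPN) method of Cornelis and Vanroose [1] linearizes $s$ at the iterate $x_k$. With $J_k=J(x_k)$, it computes a solution $p_k$ of
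$$\min_p\Psi(x_k+p)\quad\text{subject to}\quad q_k(p):=c(x_k)+\nabla c(x_k)^Tp+\tfrac12\|J_kp\|^2\le0 \tag{3}$$
and sets $x_{k+1}=x_k+\beta_kp_k$ with $\beta_k\in(0,1]$. The constraint in (3) is equivalent to $\|J_kp+s(x_k)-b\|\le\sigma$. We write
$$y_k=x_k+p_k,\qquad v_k=\nabla q_k(p_k)=\nabla c(x_k)+J_k^TJ_kp_k .$$
The optimality conditions of (3) are
$$-\lambda_kv_k\in\partial\Psi(y_k),\qquad\lambda_k\ge0,\qquad q_k(p_k)\le0,\qquad\lambda_kq_k(p_k)=0. \tag{4}$$

Let $F_r=\Psi+r\max\{c,0\}$. The main theorem of [1] (theorem 2.3 there) concerns a twice continuously differentiable $\Psi$ and an infinite sequence that satisfies (4) and the following hypotheses.

- **(H1)** $F_{r_k}(x_{k+1})\le F_{r_k}(x_k)-\frac12\eta\lambda_k\beta_k\|J_kp_k\|^2$, where $\eta\in(0,1)$, $r_k=\max\{2\lambda_k,r_{k-1}\}$ and $r_{-1}>0$.
- **(H2)** $J_k^TJ_k\succeq\mu I$ for some $\mu>0$.
- **(H3)** The sequence $(x_k,\lambda_k)$ is bounded, and $\beta_k\lambda_k\ge\gamma$ for some $\gamma>0$.

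It concludes that some subsequence tends to a KKT pair. It gives no rate, and both (H3) and the solvability of the sub-problems are assumptions on the output of the method. The underdetermined case is left open in [1].

We improve this theorem in three ways.

1. With a line-search that keeps the iterates feasible, all sub-problems are solvable. The number of iterations above tolerance $\tau$, integrated over $b$, is then at most $C\log(2/\tau)$, **with one constant $C$ for all regularizers** (theorem 2.6). This is the main result.
2. For almost every $b$, every sequence satisfying (H1)–(H3) converges linearly to a KKT pair (theorem 2.8). With the new line-search, this needs no assumption on $\lambda_k$ or $\beta_k$ (corollary 2.9).
3. The iteration bound extends to models $s(x)=\tilde s(Ax)$ in which only $\tilde s$ has an injective Jacobian. The constant does not depend on the matrix $A$ (theorem 4.1).

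Only the data vary in these statements, as they do under measurement noise. The regularizer, the model and $\sigma$ are not perturbed.

Section 2 derives and analyses the method, and section 3 compares the results with earlier work. Section 4 treats underdetermined models. Section 5 contains two examples on sharpness, and section 6 concludes.

## 2. Derivation and analysis of the feasible SPN method

### 2.1. The line-search

We keep the sub-problem of [1] and change only the step-length rule.

> **Algorithm 1 (feasible SPN).** Choose $\eta,\theta\in(0,1)$ and $x_0$ with $\Psi(x_0)<\infty$ and $c(x_0)<0$. For $k=0,1,\dots$:
>
> 1. Compute any solution $(p_k,\lambda_k)$ of (4).
> 2. Let $\beta_k$ be the largest $\beta\in\{1,\theta,\theta^2,\dots\}$ with
> $$c(x_k+\beta p_k)\le(1-\beta)c(x_k)-\tfrac12\eta\beta\|J_kp_k\|^2. \tag{5}$$
> 3. Set $x_{k+1}=x_k+\beta_kp_k$.

Fix a compact set $X\subset\mathbb R^n$ on which $J^TJ\succeq\mu I$, with $\mu>0$. A *run* is a sequence generated by algorithm 1, for admissible data, whose iterates $x_k$ all lie in $X$.

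By lemma 2.1 below, the iterates stay in $X$ whenever $X\supset\{x:c(x)\le0,\ \Psi(x)\le\Psi(x_0)\}$. For example, suppose that $J$ is injective everywhere and $\|s(x)\|\to\infty$ as $\|x\|\to\infty$. Then one set $X$ serves for all regularizers, all starting points and all data in a given bounded set.

The data of a run lie in the compact set $\Omega=\{b:\operatorname{dist}(b,s(X))\le\sigma\}$. Let $D$ be a closed ball containing all points within distance $2\sigma/\sqrt\mu$ of $X$. Let $L$ bound $\|\nabla^2c(x)\|$ and $\|J(x)\|^2$ for $x\in D$ and $b\in\Omega$.

In sections 2.1 and 2.2, all constants, including those in $O(\cdot)$, **depend only on $s,X,\sigma,\eta,\theta$**. The value of $C$ may change from line to line. We write $d_k=-c(x_k)$ and $a=\eta\mu/2$.

**Lemma 2.1.** *Let $b$ be admissible, $x_k\in X$, $\Psi(x_k)<\infty$ and $d_k>0$. Then (4) has a solution. For every solution we have $y_k\in D$, $\beta_k\ge\underline\beta:=\theta(1-\eta)\mu/L$, and*
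$$d_{k+1}\ge(1-\beta_k)d_k+a\beta_k\|p_k\|^2>0, \tag{6}$$
$$\Psi(x_{k+1})-\Psi(x_k)\le\beta_k\big(\Psi(y_k)-\Psi(x_k)\big)\le-\tfrac12\lambda_k\beta_k\|J_kp_k\|^2. \tag{7}$$

*Proof.* The feasible set of (3) is a compact ellipsoid. It contains $p=0$ in its interior, and the objective is finite there. So a solution exists, and Slater's condition gives a multiplier. The triangle inequality gives $\|J_kp_k\|\le2\sigma$, hence $y_k\in D$.

By Taylor's theorem and $q_k(p_k)\le0$, for $\beta\in[0,1]$,
$$c(x_k+\beta p_k)\le(1-\beta)c(x_k)-\tfrac12\beta\,(1-\beta L/\mu)\,\|J_kp_k\|^2 .$$
So (5) holds for all $\beta\le(1-\eta)\mu/L$, and $\beta_k\ge\underline\beta$.

If $p_k=0$, then $\lambda_k=0$ and $x_k$ is a feasible minimizer of $\Psi$, contrary to admissibility. Thus $p_k\ne0$, and (5) gives (6).

The first inequality in (7) is convexity. The second follows from (4):
$$\Psi(y_k)-\Psi(x_k)\le-\lambda_kv_k^Tp_k=-\lambda_k\big(d_k+\tfrac12\|J_kp_k\|^2\big).\qquad\square$$

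Taylor's theorem also gives
$$|c(y_k)-q_k(p_k)|\le L\|p_k\|^2,\qquad\|\nabla c(y_k)-v_k\|\le2L\|p_k\|. \tag{8}$$

Summing (7) would give a bound involving the values of $\Psi$ and the multipliers. We use a different argument, which shows that a run cannot come back close to an earlier iterate.

**Lemma 2.2.** *There is a constant $\delta>0$ such that every run satisfies*
$$|d_i-d_k|+\|x_i-x_k\|^2\ge\delta\,d_k\qquad\text{for all }i>k.$$

*Proof.* Fix $k<i$. For $j\ge k$ put $\pi_j=\prod_{l=k}^{j-1}(1-\beta_l)$, so that $\pi_k=1$. We first show that
$$d_j\ge\pi_j\big(d_k+a\|x_j-x_k\|^2\big). \tag{9}$$
This is clear if $\pi_j=0$. Otherwise, divide (6) at index $l$ by $\pi_{l+1}$ and sum over $k\le l<j$. This gives
$$d_j/\pi_j\ge d_k+aS,\qquad S=\sum_l\beta_l\|p_l\|^2/\pi_{l+1}.$$
By the Cauchy–Schwarz inequality, $\|x_j-x_k\|^2\le S\sum_l\beta_l\pi_{l+1}$. Since $\sum_l\beta_l\pi_{l+1}\le\sum_l(\pi_l-\pi_{l+1})\le1$, we obtain (9).

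Next we close the path $x_k,\dots,x_i$ into a loop. Note that $1-\pi_i\ge\underline\beta$, and define
$$e=\frac{x_i-x_k}{1-\pi_i},\qquad z_j=x_j+\pi_je\quad(k\le j\le i).$$
Let $Y\subset D$ be the convex hull of $y_k,\dots,y_{i-1}$. Iterating $x_{j+1}=(1-\beta_j)x_j+\beta_jy_j$ gives $x_i=\pi_ix_k+(1-\pi_i)z$ for some $z\in Y$, and this $z$ equals $z_k$. Moreover $z_{j+1}=(1-\beta_j)z_j+\beta_jy_j$. Hence every $z_j$ lies in $Y$.

Choose $j\in\{k,\dots,i-1\}$ for which $\Psi(y_j)$ is largest. By convexity, $\Psi(z_j)\le\Psi(y_j)$. If $q_j(\pi_je)<0$, then $\pi_je$ is an interior solution of the $j$-th sub-problem. In that case $z_j$ minimizes $\Psi$ over $\mathbb R^n$, and $c(z_j)>0$ by admissibility. So in all cases
$$0\le\max\{q_j(\pi_je),\,c(z_j)\}\le-d_j+\pi_j\nabla c(x_j)^Te+\tfrac12L\pi_j^2\|e\|^2 .$$

Since $d_j>0$, this forces $\pi_j>0$. Dividing by $\pi_j$ and using (9), we get
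$$d_k+a\|x_j-x_k\|^2\le\nabla c(x_k)^Te+L\|x_j-x_k\|\,\|e\|+\tfrac12L\|e\|^2 .$$
By Young's inequality,
$$d_k\le\nabla c(x_k)^Te+\Big(\frac L2+\frac{L^2}{4a}\Big)\|e\|^2 .$$
The claim now follows from $1-\pi_i\ge\underline\beta$ and
$$|\nabla c(x_k)^T(x_i-x_k)|\le|d_i-d_k|+\tfrac12L\|x_i-x_k\|^2.\qquad\square$$

We measure progress by
$$\varepsilon_k=\max\big\{\|J_kp_k\|,\ |c(x_{k+1})|^{1/2}\big\}.$$
If $\lambda_k>0$, then (4) and (8) give
$$\operatorname{dist}\big(0,\ \nabla c(y_k)+\lambda_k^{-1}\partial\Psi(y_k)\big)\le C\varepsilon_k,\qquad|c(y_k)|\le C\varepsilon_k^2 .$$
So $\varepsilon_k$ controls the stationarity of the Tikhonov functional with parameter $1/\lambda_k$, and also the error in the discrepancy principle. If $\lambda_k=0$, then $y_k$ minimizes $\Psi$ and $0<c(y_k)\le C\varepsilon_k^2$.

For $0<\rho\le\sigma$, let $\mathcal I(\rho)=\{k\ge0:\rho^2/4<d_{k+1}\le\rho^2\}$. By (5) and $\beta_k\ge\underline\beta$,
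$$\rho/2<\varepsilon_k\le C\rho\quad\text{and}\quad\|p_k\|\le C\rho\qquad\text{for }k\in\mathcal I(\rho). \tag{10}$$
Since $0<d_{k+1}\le\sigma^2/2$, the sets $\mathcal I(2^{-l}\sigma)$, $l=0,1,\dots$, partition the indices.

**Lemma 2.3.** *Let $R\ge1$. In any run, a ball of radius $R\rho$ contains $x_{k+1}$ for at most $CR^n$ indices $k\in\mathcal I(\rho)$. In particular $|\mathcal I(\rho)|\le C\rho^{-n}$, and $\varepsilon_k\to0$.*

*Proof.* For these indices, the points $(x_{k+1}/\rho,\ d_{k+1}/\rho^2)$ lie in the product of a ball of radius $R$ with $[0,1]$. By lemma 2.2, their mutual distances are at least $\min\{\delta/8,\sqrt{\delta/8}\}$. Comparing volumes gives the first claim. Taking a ball that contains $X$ gives the second, and the third follows from (10). $\square$

### 2.2. The average number of iterations

Let $\Gamma(\Psi)$ be the set of pairs $(y,u)$ such that $\Psi(y)<\infty$, $\|u\|=1$ and
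$$u^T(z-y)\le0\quad\text{whenever }\Psi(z)\le\Psi(y).$$
Thus $u$ is an outer normal at $y$ to the sublevel set through $y$. Because sublevel sets are nested, $\Gamma(\Psi)$ has a covering whose size does not depend on $\Psi$.

**Lemma 2.4.** *Let $0<\rho\le1$ and $\Gamma\subset\Gamma(\Psi)\cap(D\times\mathbb R^n)$. There is a subset $\mathcal S\subset\Gamma$ with at most $C\rho^{-n-1}$ elements such that every $(y,u)\in\Gamma$ has some $(y',u')\in\mathcal S$ with*
$$\|u-u'\|\le4\rho,\qquad\|y-y'\|\le6\rho,\qquad|u^T(y-y')|\le30\rho^2 . \tag{11}$$

*Proof.* To $(y,u)\in\Gamma$ we attach the point $w=y+u$ and the plate
$$T(y,u)=\{z:\ \|z-w\|\le\rho,\ |u^T(z-w)|\le\rho^2\}.$$
Each plate has volume at least $\rho^{n+1}/C$ and lies within distance 2 of $D$. Let $\mathcal S$ be a maximal subset of $\Gamma$ with pairwise disjoint plates. Then $|\mathcal S|\le C\rho^{-n-1}$, and every plate meets a plate from $\mathcal S$.

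It remains to show that two pairs $(y,u)$ and $(y',u')$ whose plates share a point $z$ satisfy (11) in either order. Label them so that $\Psi(y')\le\Psi(y)$. Then $u^T(y-y')\ge0$. With $w'=y'+u'$ we have
$$\begin{aligned}
u^T(y-y')+\tfrac12\|u-u'\|^2&=u^T(w-w')\\
&=u^T(w-z)+u'^T(z-w')+(u-u')^T(z-w')\\
&\le2\rho^2+\rho\|u-u'\| .
\end{aligned}$$
Hence $\|u-u'\|\le4\rho$ and $0\le u^T(y-y')\le6\rho^2$. It follows that
$$\|y-y'\|\le\|w-w'\|+\|u-u'\|\le6\rho,\qquad|u'^T(y-y')|\le6\rho^2+24\rho^2.\qquad\square$$

Fix a compact neighbourhood $X'\subset D$ of $X$ on which $J^TJ\succeq\frac\mu2I$. For $y\in X'$, a unit vector $u$ and $t>0$, define the closed set
$$\Omega(y,u,t)=\{b\in\Omega:\ |c(y)|\le t^2,\ \operatorname{dist}(\nabla c(y),\mathbb Ru)\le t\}.$$
Here $c$ is the constraint function for the data $b$.

**Lemma 2.5.** *The set $\Omega(y,u,t)$ has Lebesgue measure at most $Ct^{n+1}$.*

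*Proof.* Since $\Omega$ is bounded, we may assume that $t$ is small. The matrix $G=(I-uu^T)J(y)^T$ has rank $n-1$, and its nonzero singular values are at least $\sqrt{\mu/2}$. Write $s(y)-b=z_1+z_2$ with $z_1\perp\ker G$ and $z_2\in\ker G$.

For $b\in\Omega(y,u,t)$ we have $\|Gz_1\|\le t$. Therefore
$$\|z_1\|^2\le2t^2/\mu,\qquad\big|\|z_2\|^2-\sigma^2\big|\le(2+2/\mu)t^2 .$$
So $z_1$ lies in an $(n-1)$-dimensional ball of volume $O(t^{n-1})$. The vector $z_2$ lies in an $(m-n+1)$-dimensional shell of volume $O(t^2)$. $\square$

The exponents in lemmas 2.4 and 2.5 cancel, and this gives the main result. For a given regularizer and data $b$, define
$$N(b,\tau)=\sup\#\{k:\varepsilon_k>\tau\},\qquad\Lambda(b,\tau)=\sup\sum_{k:\,\varepsilon_k\le\tau}\|x_{k+1}-x_k\|.$$
The suprema are over all runs with data $b$, and are zero if there is no such run. In particular, the starting point may depend on $b$ in any way. We write $\int^*$ for the upper Lebesgue integral.

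**Theorem 2.6.** *There is a constant $C=C(s,X,\sigma,\eta,\theta)$ such that, for every regularizer $\Psi$ and every $\tau\in(0,1]$,*
$$\int^*_{\mathbb R^m}N(b,\tau)\,db\le C\log\frac2\tau,\qquad\int^*_{\mathbb R^m}\Lambda(b,\tau)\,db\le C\tau .$$
*Moreover, $N(b,\tau)\le C\tau^{-n}$ for every $b$.*

*Proof.* The last claim follows from (10) and lemma 2.3, by summing over $\rho=2^{-l}\sigma\ge\tau/C$.

For the integral bounds we construct, for each $\rho\in(0,\sigma]$, a Borel function $M_\rho\ge0$ such that
$$|\mathcal I(\rho)|\le M_\rho(b)\ \text{ for every run with data }b,\qquad\int M_\rho\,db\le C. \tag{12}$$
This suffices. Indeed, by (10), with $\rho$ ranging over the numbers $2^{-l}\sigma$,
$$N(b,\tau)\le\sum_{\rho\ge\tau/C}M_\rho(b),\qquad\Lambda(b,\tau)\le C\sum_{\rho\le2\tau}\rho\,M_\rho(b).$$

Let $\rho_0\in(0,1]$ be a small constant, fixed below. For $\rho>\rho_0$, lemma 2.3 lets us take for $M_\rho$ a constant multiple of the characteristic function of $\Omega$. From now on let $\rho\le\rho_0$.

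*Step 1: each index gives a nearly critical pair.* Fix a unit vector $u_0$ and let $\ell(x)=u_0^Tx$. We claim that for each $k\in\mathcal I(\rho)$ there is $(y,u)\in\Gamma(\Psi)\cup\Gamma(\ell)$ with
$$\|y-x_{k+1}\|\le C\rho,\qquad|c(y)|\le C\rho^2,\qquad\operatorname{dist}(\nabla c(y),\mathbb Ru)\le C\rho. \tag{13}$$

Suppose $\lambda_k>0$. Then $q_k(p_k)=0>q_k(0)$, so $v_k\ne0$ by convexity of $q_k$. Take $y=y_k$ and $u=-v_k/\|v_k\|$. This pair lies in $\Gamma(\Psi)$ by (4), and it satisfies (13) by (8) and (10).

Suppose $\lambda_k=0$. Then $y_k$ lies in the closed convex set $Z=\operatorname{argmin}\Psi$, on which $c>0$. Let $y$ minimize $c+\|\cdot-y_k\|^2$ over $Z$. By (8) and (10),
$$c(y)+\|y-y_k\|^2\le c(y_k)\le C\rho^2 .$$
The vector $v=-\nabla c(y)-2(y-y_k)$ is an outer normal at $y$ to $Z=\{\Psi\le\Psi(y)\}$. Take $u=v/\|v\|$ if $v\ne0$, and $u=u_0$ otherwise. This proves the claim.

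We now fix $\rho_0$ so small that (13) implies $y\in X'$.

*Step 2: reduction to finitely many pairs.* Apply lemma 2.4 to the pairs in $\Gamma(\Psi)$ with $y\in X'$, and to those in $\Gamma(\ell)$. Let $\mathcal S$ be the union of the two resulting sets. It has at most $C\rho^{-n-1}$ elements, and it depends on neither $b$ nor the run.

Let $(y,u)$ be a pair from step 1, and choose $(y',u')\in\mathcal S$ satisfying (11). By (13), $\nabla c(y)=\alpha u+O(\rho)$ with $|\alpha|\le C$. Hence
$$c(y')=c(y)+\alpha u^T(y'-y)+O(\rho^2)=O(\rho^2),\qquad\nabla c(y')=\alpha u'+O(\rho).$$
So, for a constant $C_1\ge1$, every $k\in\mathcal I(\rho)$ has a pair $(y',u')\in\mathcal S$ with
$$b\in\Omega(y',u',C_1\rho),\qquad\|x_{k+1}-y'\|\le C_1\rho .$$

*Step 3: counting.* By lemma 2.3, each pair in $\mathcal S$ is assigned in this way to at most $C_2$ indices, where $C_2$ is a constant. The first part of (12) therefore holds with
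$$M_\rho=C_2\sum_{(y',u')\in\mathcal S}\mathbf 1_{\Omega(y',u',C_1\rho)} .$$
By lemma 2.5, $\int M_\rho\,db\le C\rho^{-n-1}\rho^{n+1}=C$. $\square$

*Remark.* Suppose $b$ is random with a density bounded by $f_{\max}$, as it is under Gaussian white noise. Then the expected number of iterations of a run with $\varepsilon_k>\tau$ is at most $Cf_{\max}\log(2/\tau)$. All remaining steps together have expected length at most $Cf_{\max}\tau$. These bounds count from the first iteration. They also do not deteriorate when the smoothing parameter used for total variation in [1] tends to zero.

### 2.3. Linear convergence for almost all data

In this section $\Psi$ is fixed, and constants may depend on $\Psi$, on $b$ and on the sequence.

Let $P$ be the proximal map of $\Psi$. It is nonexpansive, and $g\in\partial\Psi(x)$ holds exactly when $x=P(x+g)$ [2]. Through $w=x-\lambda\nabla c(x)$ and $x=P(w)$, the KKT pairs correspond to the zeros with $\lambda>0$ of
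$$\Phi_b(w,\lambda)=\big(w-P(w)+\lambda\nabla c(P(w)),\ c(P(w))\big).$$

We use three standard facts [3, chapters 2 and 3] about a locally Lipschitz map from an open subset of a Euclidean space to that same space. It is differentiable almost everywhere. It maps null sets to null sets. It maps the set of points with singular derivative to a null set.

**Lemma 2.7.** *For almost every $b$ the following holds. At every zero $(w,\lambda)$ of $\Phi_b$ with $\lambda>0$ and $J(P(w))$ injective, $\Phi_b$ is differentiable and its derivative is invertible. In particular, the corresponding KKT pair is isolated.*

*Proof.* Consider the continuously differentiable map
$$f(w,x,\lambda,b)=\big(w-x+\lambda J(x)^Tz,\ \tfrac12\|z\|^2-\tfrac12\sigma^2\big),\qquad z=s(x)-b .$$
Let $\mathcal Z$ be the set of its zeros with $\lambda>0$ and $J(x)$ injective.

On $\mathcal Z$, the partial derivative $\partial_{(\lambda,b)}f$ is onto $\mathbb R^{n+1}$. Indeed, a vector $(h,\alpha)$ orthogonal to its range satisfies $z^TJh=0$ and $\lambda Jh+\alpha z=0$. Multiplying the second equation by $z^T$ gives $\alpha\sigma^2=0$, and then $h=0$.

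By the implicit function theorem, $\mathcal Z$ is covered by countably many charts. In each chart, $(\lambda,b)$ is a continuously differentiable function of $(w,x,t)$ on an open set, with $t\in\mathbb R^{m-n}$. Substituting $x=P(w)$ gives locally Lipschitz maps $\lambda(w,t)$ and $b(w,t)$ on an open subset of $\mathbb R^m$.

In each chart, discard the values $b(w,t)$ at all points where $P$ is not differentiable at $w$, or where $Db(w,t)$ is singular. By the facts above, the discarded values form a null set.

For any other $b$, each zero in the statement comes from a chart point at which $P$ is differentiable and $Db$ is invertible. Differentiating $f(w,P(w),\lambda(w,t),b(w,t))=0$ there shows that the range of $D\Phi_b$ contains the range of $\partial_bf$. It also contains $\partial_\lambda f$, which is its last column. So the square matrix $D\Phi_b$ is onto. $\square$

**Theorem 2.8.** *Let $\Psi$ be a regularizer with $\Psi(x_0)<\infty$. Let $x_{k+1}=x_k+\beta_kp_k$, with $\beta_k\in(0,1]$, satisfy (4) and (H1)–(H3). Then every cluster point of $(x_k,\lambda_k)$ is a KKT pair.*

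*If $b$ lies outside a null set that depends only on $s,\sigma,\Psi$, then there are a KKT pair $(\bar x,\bar\lambda)$ and a number $\vartheta\in(0,1)$ with*
$$\|x_k-\bar x\|+|\lambda_k-\bar\lambda|=O(\vartheta^k).$$

*Proof.* By (H3), $\lambda_k\ge\gamma$, so $q_k(p_k)=0$. Also $\beta_k\ge\beta_*$ for some $\beta_*>0$, and $r_k$ increases to a finite limit. By (H2) and the constraint in (3), the steps $p_k$ are bounded. Enlarge $L$ so that it applies on a ball containing all $x_k$ and $y_k$. Then (8) holds.

*A decreasing sequence.* Put $h_k=\max\{c(x_k),0\}$. Taylor's theorem gives
$$h_{k+1}\le(1-\beta_k)h_k+\tfrac12L\|p_k\|^2 . \tag{14}$$
Let $\kappa=\eta\gamma\mu/4$, $\omega=\kappa/L$ and $E_k=\Psi(x_k)+(r_k+\omega)h_k$. By (H1)–(H3),
$$E_{k+1}\le E_k-\omega h_k-2\kappa\|p_k\|^2+(\omega+r_{k+1}-r_k)h_{k+1}.$$
For large $k$ we have $r_{k+1}-r_k\le\omega\beta_*/2$, and then (14) yields
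$$E_k-E_{k+1}\ge\kappa\|p_k\|^2+\tfrac12\omega\beta_*h_k . \tag{15}$$
Since $\Psi$ is bounded below on bounded sets, it follows that $p_k\to0$.

*Cluster points.* Put $w_k=y_k-\lambda_kv_k$, so that $P(w_k)=y_k$. By (8),
$$\Phi_b(w_k,\lambda_k)=\big(\lambda_k(\nabla c(y_k)-v_k),\ c(y_k)\big)=O(\|p_k\|). \tag{16}$$
By continuity, every cluster point of $(x_k,\lambda_k)$ is a KKT pair. By (H2), $J$ is injective there.

*Convergence.* Now let $b$ be as in lemma 2.7. The cluster points form a compact set of isolated KKT pairs, so there are finitely many. Since $x_{k+1}-x_k\to0$, the sequence $x_k$ converges to a single point $\bar x$. The multipliers that satisfy (2) at $\bar x$ form an interval, which is a single point $\bar\lambda$ by isolation. Hence $\lambda_k\to\bar\lambda$.

The derivative of $\Phi_b$ at the limit of $(w_k,\lambda_k)$ is invertible, and $P$ is nonexpansive. So (16) implies
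$$\|y_k-\bar x\|+|\lambda_k-\bar\lambda|=O(\|p_k\|). \tag{17}$$

*The rate.* From (4), (8) and (17),
$$\Psi(y_k)-\Psi(\bar x)\le\lambda_kv_k^T(\bar x-y_k)=\lambda_k\big(c(\bar x)-c(y_k)\big)+O(\|p_k\|^2)=O(\|p_k\|^2).$$
Let $e_k=E_k-\Psi(\bar x)$. This sequence is eventually nonincreasing, and $\liminf e_k\ge0$ by lower semicontinuity. So $e_k\ge0$ for large $k$.

Convexity of $\Psi$, the last display, (14) and (15) give, for some $C'>0$ and all large $k$,
$$e_{k+1}\le(1-\beta_k)e_k+O(h_k+\|p_k\|^2)\le(1-\beta_*)e_k+C'(e_k-e_{k+1}).$$
Thus $e_{k+1}\le\big(1-\beta_*/(1+C')\big)e_k$. Since $\kappa\|p_k\|^2\le e_k$ for large $k$, the steps decay geometrically, and (17) finishes the proof. $\square$

Theorem 2.8 contains [1, theorem 2.3] and applies to the line-search used there. For algorithm 1, its hypotheses can be proved.

**Corollary 2.9.** *Every cluster point $\bar x$ of a run satisfies $c(\bar x)=0$. Either it belongs to a KKT pair, or*
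$$\nabla c(\bar x)^T(z-\bar x)\ge0\quad\text{for all }z\in\operatorname{dom}\Psi. \tag{18}$$
*For almost every $b$, every run satisfies (H1)–(H3) from some index on, and $(x_k,\lambda_k)$ converges linearly to a KKT pair in the sense of theorem 2.8.*

*Proof.* By lemma 2.3, $c(x_k)\to0$ and $p_k\to0$. Take a subsequence along which $x_k\to\bar x$ and $\lambda_k\to\bar\lambda\in[0,\infty]$. Along it, $y_k\to\bar x$ and $v_k\to\nabla c(\bar x)$. By (4),
$$\Psi(z)\ge\Psi(y_k)-\lambda_kv_k^T(z-y_k)\qquad\text{for all }z.$$
If $\bar\lambda<\infty$, lower semicontinuity gives $-\bar\lambda\nabla c(\bar x)\in\partial\Psi(\bar x)$, and admissibility gives $\bar\lambda>0$. If $\bar\lambda=\infty$, dividing by $\lambda_k$ gives (18).

Suppose (18) holds. Take as regularizer the indicator function of the closure of $\operatorname{dom}\Psi$. For this regularizer, $(\bar x,\lambda)$ is a KKT pair for every $\lambda>0$. These pairs are not isolated, so by lemma 2.7 this happens only for a null set of data.

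For all other data, every cluster point of $\lambda_k$ in $[0,\infty]$ lies in $(0,\infty)$. Together with $\beta_k\ge\underline\beta$, this gives (H3) from some index on. Hypothesis (H2) holds on $X$. Hypothesis (H1) follows from (7), because $F_r=\Psi$ at feasible points. Now apply theorem 2.8. $\square$

## 3. Reference results and related work

Repeatedly solving a linearized discrepancy problem goes back at least to Occam's inversion [4]. The analysis in [1] builds on Fukushima, Luo and Tseng [5]. Feasible iterates with quadratically constrained sub-problems are a feature of the moving balls method [6].

**Convergence of the whole sequence.** For methods of this family, such results rest on the Kurdyka–Łojasiewicz (KL) inequality. Bolte and Pauwels [7] treat definable problems under the Mangasarian–Fromovitz condition. Nonsmooth and inexact extensions are due to Yu, Pong and Lu [8], Liu, Pan and Bi [9], and Xu, Li and Pong [10]. In the nonconvex case, their linear rates require a KL exponent of at most $1/2$. Corollary 2.9 assumes no KL property and no constraint qualification. Instead it excludes a null set of data, which example 1 shows to be necessary for a linear rate.

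**Iteration counts.** The bounds in [9] and in Boob, Deng and Lan [11] are worst-case bounds of order $\tau^{-2}$ for a stationarity residual $\tau$. Their constants depend on the objective and on the multipliers. Theorem 2.6 gives order $\log(1/\tau)$ on average over the data, with neither dependence. Its worst-case bound $\tau^{-n}$ is also free of both, although the exponent is larger when $n>2$. We know of no earlier logarithmic bound for a nonconvex constraint that is uniform over all convex objectives.

**Generic problems.** Generic regularity of semi-algebraic programs is proved in [12, 13], with perturbations of the constraints and, in [12], of the objective. Generic strict complementarity for convex functions is proved in [14]. Hu and Ye [15] obtain linear convergence for generic data in least squares problems over smooth varieties. Section 2.3 follows this line of work. It combines Minty's parametrization and Robinson's normal map [2, 16], a parametric Sard argument, and the error bound technique of Luo and Tseng [17].

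**Ideas behind theorem 2.6.** Covering nearly critical sets is the theme of Yomdin's quantitative Sard theory [18]. Passing to an outer surface, in order to control boundary points and normals together, is familiar from the approximation of a single convex body [19]. Lemma 2.4 does this for a whole nested family. Lemma 2.2 takes the place of the usual descent estimate.

## 4. Model problem: underdetermined tomography

Many imaging models apply a nonlinearity to a linear projection:
$$s(x)=\tilde s(Ax),\qquad A\in\mathbb R^{\nu\times n},\qquad\tilde s\in C^2(\mathbb R^\nu,\mathbb R^m).$$
If $A$ has a kernel, then (H2) fails. Because theorem 2.6 is uniform in the regularizer, we can absorb $A$ into $\Psi$.

Let $\tilde X\subset\mathbb R^\nu$ be a compact set on which the Jacobian of $\tilde s$ is injective. In this section, a run is a sequence generated by algorithm 1, for admissible data, with all $Ax_k\in\tilde X$.

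**Theorem 4.1.** *Let $A$ be any matrix. Let $\Psi$ be a regularizer such that $\{x:\Psi(x)\le t,\ \|Ax\|\le t\}$ is bounded for every $t$.*

1. *Algorithm 1 is well defined as long as $Ax_k\in\tilde X$.*
2. *Theorem 2.6 holds with $Ax_k$ in place of $x_k$ in $\Lambda$, and with $\nu$ in place of $n$. The constant depends only on $\tilde s,\tilde X,\sigma,\eta,\theta$, and not on $A$, $n$ or $\Psi$.*
3. *For almost every $b$ and every run, $(Ax_k,\lambda_k)$ converges linearly, $x_k$ is bounded, and every cluster point of $(x_k,\lambda_k)$ is a KKT pair of (1).*

*Proof.* Define $\tilde\Psi(z)=\inf\{\Psi(x):Ax=z\}$. By the boundedness assumption, the infimum is attained unless it equals $+\infty$, and $\tilde\Psi$ is a regularizer. Its minimizers are the images under $A$ of the minimizers of $\Psi$, so admissibility is unchanged. The definition of a subgradient gives
$$A^Tg\in\partial\Psi(x)\iff\Psi(x)=\tilde\Psi(Ax)\ \text{ and }\ g\in\partial\tilde\Psi(Ax). \tag{19}$$

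The constraint in (3) and the test (5) involve only $Ax_k$ and $Ap$. By (19), the solutions of (4) for $(\tilde\Psi,\tilde s)$ at $Ax_k$ are therefore exactly the pairs $(Ap_k,\lambda_k)$ with $(p_k,\lambda_k)$ a solution for $(\Psi,s)$ at $x_k$.

So $(Ax_k)$ is a run for $(\tilde\Psi,\tilde s)$, with the same $\lambda_k$, $\beta_k$ and $\varepsilon_k$. Lemma 2.1 and theorem 2.6 give the first two claims. Corollary 2.9 gives, for almost every $b$, linear convergence of $(Ax_k,\lambda_k)$ to a KKT pair $(\bar z,\bar\lambda)$ of the reduced problem.

The proof of (7) does not use the rank of $J$. Thus $\Psi(x_k)$ is nonincreasing, $x_k$ is bounded, and $\Psi(x_k)-\Psi(y_k)\to0$. The subgradient inequality for $\tilde\Psi$ at $Ay_k$ gives $\limsup\Psi(y_k)\le\tilde\Psi(\bar z)$. Hence every cluster point $\bar x$ satisfies $A\bar x=\bar z$ and $\Psi(\bar x)=\tilde\Psi(\bar z)$. By (19), $(\bar x,\bar\lambda)$ is a KKT pair. $\square$

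Consider the Talbot–Lau model used in [1]. A ray with projected absorption, dark field and phase $(t,u,v)$ produces, at grating phase $\phi$, the intensity
$$s_0e^{-t}\big(1+v_0e^{-u}\cos(\phi+v)\big),\qquad s_0,v_0>0 .$$
Suppose each ray is recorded at three or more phases $\phi_j$ that are distinct modulo $2\pi$. Its intensities are obtained by applying the matrix with rows $(1,\cos\phi_j,-\sin\phi_j)$ to the local diffeomorphism
$$(t,u,v)\mapsto s_0e^{-t}\big(1,\ v_0e^{-u}\cos v,\ v_0e^{-u}\sin v\big).$$
That matrix has rank three, since three points on a circle are not collinear. So $\tilde s$ has an injective Jacobian everywhere, and theorem 4.1 applies for any number of projection angles and pixels.

The experiments in [1] use one phase per angle. For that scheme, our results need $J$ itself to be injective, as the theorem of [1] does.

## 5. Examples

In both examples we write $x=(t,z)\in\mathbb R^2$ and $f(t)=t/\sqrt{1+t^2}$. Note that $f(t)^{-2}=t^{-2}+1$.

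**Example 1 (the logarithm and the null set are necessary).** Let $s(t,z)=(t,\ z+t^2/2)$, $\Psi(t,z)=z$, $\sigma=1$ and $b\in[0,1]^2$. Let $X$ be the union of the corresponding feasible sets.

Solving (3) shows that the first coordinate of $y_k$ is $b_1+f(t_k)$. With $g(t)=b_1+f(t)-t$, we get
$$t_{k+1}=t_k+\beta_kg(t_k),\qquad\varepsilon_k\ge|g(t_k)| .$$
On $X$ we have $|t|\le2$, so $5^{-3/2}\le f'(t)\le1$. The mean value theorem then gives $|g(t_{k+1})|\ge5^{-3/2}|g(t_k)|$.

Start at $t_0=b_1-\frac12$ and $z_0=b_2-t_0^2/2$. Then $g(t_0)>1/20$, and therefore
$$N(b,\tau)\ge\frac{\log(1/(20\tau))}{\log5^{3/2}}\qquad\text{for all }b\in[0,1]^2 .$$
So the order $\log(1/\tau)$ in theorem 2.6 cannot be improved.

Now let $b_1=0$. The KKT point has $t=0$, whereas $|t_{k+1}|\ge|f(t_k)|$ gives $|t_k|\ge(k+4)^{-1/2}$. Since $|g(t)|\ge|t|^3/4$ for $|t|\le1$, the count $N(b,\tau)$ is at least of order $\tau^{-2/3}$. Neither the logarithmic count nor linear convergence holds for all data.

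**Example 2 (a rank condition is necessary).** Let $m=1$, $s(t,z)=z+\sqrt{1+t^2}$ and $\Psi(t,z)=z+t^2/2$.

For every $b$, the KKT point has $t=0$, and the first coordinate of $y_k$ is $f(t_k)$. If $t_0\ne0$, then $|t_k|\ge(t_0^{-2}+k)^{-1/2}$ for every choice of step-lengths in $(0,1]$. For a general underdetermined model, linear convergence to a KKT point can therefore fail for all data.

## 6. Conclusions and outlook

For almost all data, the subsequential convergence theorem of [1] strengthens to linear convergence of the whole primal-dual sequence, for any closed convex regularizer. With the line-search (5), no assumptions on multipliers or step-lengths are needed. The average iteration count is then of optimal logarithmic order, uniformly in the regularizer. This uniformity also covers underdetermined models of the form $\tilde s(Ax)$.

The results have limits. The constant in theorem 2.6 comes from volume estimates that grow at least exponentially with $n$ (with $\nu$ in theorem 4.1), so it does not predict practical iteration counts. The level $\sigma$ is fixed before the data are drawn, the sub-problems are solved exactly, and the limit is a KKT point that need not be a minimizer. We have not proved a regularizer-independent bound for the merit function line-search of [1] or for its inexact full-step variant.

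## References

[1] J. Cornelis and W. Vanroose. Sequential Projected Newton method for regularization of nonlinear least squares problems. arXiv:2105.04988, 2021.

[2] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

[3] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[4] S. C. Constable, R. L. Parker and C. G. Constable. Occam's inversion: a practical algorithm for generating smooth models from electromagnetic sounding data. *Geophysics* 52, 1987.

[5] M. Fukushima, Z.-Q. Luo and P. Tseng. A sequential quadratically constrained quadratic programming method for differentiable convex minimization. *SIAM J. Optim.* 13, 2003.

[6] A. Auslender, R. Shefi and M. Teboulle. A moving balls approximation method for a class of smooth constrained minimization problems. *SIAM J. Optim.* 20, 2010.

[7] J. Bolte and E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.* 41, 2016.

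[8] P. Yu, T. K. Pong and Z. Lu. Convergence rate analysis of a sequential convex programming method with line search for a class of constrained difference-of-convex optimization problems. *SIAM J. Optim.* 31, 2021.

[9] R. Liu, S. Pan and S. Bi. Convergence analysis of an inexact MBA method for constrained DC problems. arXiv:2504.14488, 2025.

[10] J. Xu, G. Li and T. K. Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.

[11] D. Boob, Q. Deng and G. Lan. Level constrained first order methods for function constrained optimization. arXiv:2205.08011, 2022.

[12] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semi-algebraic optimization. *SIAM J. Optim.* 26, 2016.

[13] J. Bolte, A. Hochart and E. Pauwels. Qualification conditions in semi-algebraic programming. *SIAM J. Optim.* 28, 2018.

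[14] D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* 139, 2011.

[15] S. Hu and K. Ye. Generic linear convergence for algorithms of non-linear least squares over smooth varieties. arXiv:2503.06877, 2025.

[16] S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.* 17, 1992.

[17] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* 46, 1993.

[18] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

[19] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
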